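# Optimal Almost Sure Gaussian Approximation of the Spline Density Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A density $f$, continuous and positive on $[0,1]$, is estimated by the derivative of the cubic spline that interpolates the empirical distribution function with mesh $h\to0$. Muminov and Soatov approximated the normalized estimator by a Gaussian process, with a remainder that is almost surely $O(\log n/\sqrt{nh}+\sqrt{h\log n})$. We show that both logarithms can be removed when $nh^2/\log n\to\infty$ (for their pivotal process, if $f$ is also Lipschitz and $h\log n$ is bounded). In this range a Gaussian process with the covariance of the estimator can be constructed whose error is eventually equal, path by path, to a lower bound valid for every construction. For $h\sim n^{-\beta}$ with $1/2<\beta<1$, the best almost sure error is asymptotic to $\kappa(2\beta-1)\log n/(3\sqrt{nh\min f})$, where $\kappa=0.9698\ldots$ is explicit. We also find the order of the least error attainable with failure probability $\alpha$, for $\alpha$ bounded away from 1 and $\log(1/(h\alpha))=o(\min(nh,h^{-1/2}))$. We find its exact constant whenever this error is large compared with $(nh)^{-1/2}$.

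**Keywords:** Spline Estimator, Strong Approximation, Optimal Coupling, Gaussian Process

## 1. Introduction

Confidence bands for a density go back to Smirnov [1], who used the histogram, and to Bickel and Rosenblatt [2], who used kernel estimators. Konakov, Panov and Piterbarg [3] treated projection estimators. The usual first step is to replace the estimator by a Gaussian process. The spline estimator was introduced in [4] and studied in [5,6]. Muminov and Soatov [7] carried out this first step for it, assuming a positive and continuously differentiable density. Their theorem bounds one remainder in probability and shows that the other is almost surely

$$O\left(\frac{\log n}{\sqrt{nh}}+\sqrt{h\log n}\right).\tag{1}$$

The first term of (1) comes from the theorem of Komlós, Major and Tusnády [8]. The same rate is the benchmark for local empirical processes in Rio [9] and in Cattaneo and Yu [10]. We know of no smaller published almost sure rate for the spline estimator. Recent higher-order couplings [11] gain accuracy for skewed summands by allowing non-Gaussian targets.

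The closest results of another kind are those of Carter [12] and Ouimet [13], who compared a smoothed multinomial vector with a normal vector in total variation. Ouimet's bound yields an error $O((nh)^{-1/2})$ in probability when $nh^2\to\infty$. Its failure probabilities are not summable, and it gives nothing when $nh^2\to0$.

Here we ask for the best possible form of (1). Theorem 1 gives the optimal almost sure error on both sides of the bandwidth $n^{-1/2}$. Theorem 2 describes how the least error depends on the permitted failure probability. Theorem 3 treats the pivotal process of [7]. Two almost sure questions stay open. When $nh^2$ lies between two powers of $\log n$, our upper and lower bounds may differ by a factor $\log\log n$. We also do not determine the almost sure constant when $nh=O(\log^5n)$.

Section 2 defines the processes and states the theorems and lemmas. Section 3 contains the proofs.

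## 2. Results

Let $X_1,X_2,\dots$ be independent with distribution function $F$ and density $f$. Throughout, **$f$ is continuous and positive on $[0,1]$, $h=1/N\to0$ and $\lambda=nh\to\infty$.** Put

$$f_*=\min_{[0,1]}f,\qquad f_\partial=\min(f(0),f(1)),\qquad p=\int_0^1f .$$

Let $x_j=jh$. For $0\le j<N$, call $[x_j,x_{j+1}]$ cell $j$. Let $p_j$ be its probability, let $\lambda_j=np_j$, and let $\nu_j$ be the number of $X_1,\dots,X_n$ in it.

Let $S_n$ be the cubic spline interpolating the empirical distribution function at the $x_j$, with $S_n'(0)=\nu_0/\lambda$ and $S_n'(1)=\nu_{N-1}/\lambda$. By linearity, $S_n'(x)=\lambda^{-1}\sum_jE_j(x)\nu_j$ for certain functions $E_j$. Set $\sigma_N^2=\sum_jE_j^2$ and $a_j=E_j/\sigma_N$. As in [7], we study the centred process

$$\xi_n^*(x)=\sqrt{nh}\,\frac{S_n'(x)-\mathsf ES_n'(x)}{\sigma_N(x)\sqrt{f(x)}} .$$

For a Brownian bridge $B_n$ put $B_{n,j}=B_n(F(x_{j+1}))-B_n(F(x_j))$. Let $\omega_n$ be a Wiener process. Define

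$$G_n(x)=\frac{\sum_ja_j(x)B_{n,j}}{\sqrt{hf(x)}},\qquad \eta_n(x)=\frac{\sum_ja_j(x)\left[\omega_n(x_{j+1})-\omega_n(x_j)\right]}{\sqrt h}.$$

The process $G_n$ has the covariance of $\xi_n^*$. The process $\eta_n$ is the pivotal process of [7], whose law does not involve $f$. Write

$$\Delta_n=\max_{[0,1]}|\xi_n^*-G_n|,\qquad \Delta_n^0=\max_{[0,1]}|\xi_n^*-\eta_n| .$$

A *coupling* is a realization of the sample and of all the $B_n$ (or $\omega_n$) on one probability space. As in [7], no relation between different $B_n$ is required.

With $\Gamma_j=\lambda_j+\sqrt nB_{n,j}$ we have

$$\sqrt\lambda\,\Delta_n=\|\nu-\Gamma\|_n,\qquad\text{where}\quad \|d\|_n=\max_{0\le x\le1}\frac{\left|\sum_{j<N}a_j(x)d_j\right|}{\sqrt{f(x)}} .$$

The vector $\nu$ belongs to the lattice $\mathcal K$, which is $\mathbb Z^N$ if $p<1$ and $\{k\in\mathbb Z^N:\sum k_j=n\}$ if $p=1$. Hence every coupling satisfies, at every sample point,

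$$\Delta_n\ge D_n:=\lambda^{-1/2}\min_{k\in\mathcal K}\|k-\Gamma\|_n .$$

Finally, put $\gamma=\sqrt3-1$, $s(y)=\sqrt{(y-1/2)^2+\sqrt3/2}$ and

$$R(y)=\frac{(1-\gamma y)^3+\gamma^3y^3/2}{(1-2\gamma y+y^2)\,s(y)},\qquad \kappa=\max_{-1/4\le y\le0}R(y)=0.9698\ldots$$

Positive constants $c,C$ may depend on $f$, and $c_\varepsilon,C_\varepsilon$ also on $\varepsilon$. Estimates are asserted for all large $n$.

**Theorem 1.** *We always have $D_n\le C/\sqrt{nh}$ and $P(D_n\ge c/\sqrt{nh})\to1$.*

*(a) If $nh^2/\log n\to\infty$, there is a coupling such that, almost surely, $\Delta_n=D_n$ for all large $n$.*

*(b) Let $\ell_n=\log_+(1/(nh^2))+\log\log n$. If $nh/\log^5n\to\infty$ and $h\log^2n=O(1)$, there is a coupling with*

$$\limsup_{n\to\infty}\frac{\sqrt{nh}\,\Delta_n}{\ell_n}\le\frac{\kappa}{3\sqrt{f_*}}\quad\text{a.s.}\tag{2}$$

*(c) If, in addition to the conditions of (b), $\log(1/(nh^2))/\log\log n\to\infty$, then every coupling satisfies*

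$$\liminf_{n\to\infty}\frac{\sqrt{nh}\,\Delta_n}{\ell_n}\ge\frac{\kappa}{3\sqrt{f_*}}\quad\text{a.s.}\tag{3}$$

Let $r_n(\alpha)$ be the infimum of those $r$ for which some coupling has $P(\Delta_n>r)\le\alpha$. Put

$$\tau=\alpha\sqrt{nh},\qquad \Lambda=\log\frac{N}{\max(\tau,\tau^2)},\qquad H(\ell,\ell_0)=\frac13\max\left(\frac{\kappa\ell}{\sqrt{f_*}},\frac{\ell_0}{\sqrt{f_\partial}}\right).$$

**Theorem 2.** *Let $\alpha=\alpha_n>0$ satisfy $\limsup\alpha_n<1$, $\log(N/\alpha)=o(nh)$ and $\log(N/\alpha)=O(\sqrt N)$. Then*

$$r_n(\alpha)\asymp\frac{1+\Lambda_+}{\sqrt{nh}} .$$

*If moreover $\Lambda\to\infty$, then*

$$r_n(\alpha)\sim\frac{H\big(\Lambda,(\Lambda-\log N)_+\big)}{\sqrt{nh}} .$$

For fixed $\alpha$ we have $\Lambda=\log(1/(nh^2))+O(1)$. The second entry of $H$ comes from the endpoints and appears only when $\alpha<(nh)^{-1/2}$. For $\alpha=1/n$ we have $\Lambda\asymp\log n$. Thus, in the range of Theorem 2, the rate $\log n/\sqrt{nh}$ is optimal among bounds that fail with probability at most $1/n$. In particular, Theorem 1(a) cannot be obtained by summing failure probabilities.

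**Theorem 3.** *Let $f$ be Lipschitz on $[0,1]$ and let $h\log n=O(1)$. If $nh^2/\log n\to\infty$, there is a coupling with $\Delta_n^0=O(\sqrt h)$ almost surely, and no coupling has $\Delta_n^0/\sqrt h\to0$ in probability. Under the conditions of Theorem 1(c), statements (2) and (3) hold with $\Delta_n^0$ in place of $\Delta_n$.*

We now state the lemmas. The Euclidean norm is $|\cdot|$ and the maximum norm is $|\cdot|_\infty$. Let $\sigma=\sqrt3-2$. For $|t|\le1/2$ and $k\in\mathbb Z$ put $y=3t^2-1/4$ and

$$\bar a_k(t)=\frac{(1+y)1_{\{k=0\}}-\sigma^{|k|}\left(\sqrt3\,y+3t\operatorname{sgn}k\right)}{s(y)} .$$

**Lemma 1.** *We have $|\bar a(t)|=1$, $c\le\sigma_N\le C$, $a_0(0)=a_{N-1}(1)=1$ and $c|d|_\infty\le\|d\|_n\le C|d|_\infty$. Put $a_j=0$ for $j\notin[0,N-1]$. Then for $x=(i+\frac12+t)h$ in cell $i$,*

$$|a_j(x)|\le C|\sigma|^{|i-j|},\qquad \sum_{j\in\mathbb Z}|a_j(x)-\bar a_{j-i}(t)|\le C|\sigma|^{\min(i,N-i)} .$$

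For a bounded sequence $v$ on $\mathbb Z$ put $\|v\|=\sup_{i,t}|\sum_k\bar a_k(t)v_{i+k}|$. Note that $\|v\|\le|v|$. Let $b(y)=(\bar a(t)+\bar a(-t))/2$.

**Lemma 2.** *For some $y^*\in(-1/4,0)$ the sequence $b^*=b(y^*)$ satisfies $\sum_k(b_k^*)^3=\kappa|b^*|^2$. For every finitely supported $z$ there is a sequence $v$ with*

$$\langle z,v\rangle=\sum_kz_k^3,\qquad\|v\|\le\kappa|z|^2,\qquad|v|_\infty\le2|z|^2 .$$

The next lemma is the inequality of Alfers and Dinges, in the form proved by Zubkov and Serov [14]. Here $\Phi$ is the standard normal distribution function.

**Lemma 3.** *Let $\psi_q(x)=\operatorname{sgn}(x-q)\left[2x\log\frac xq+2(1-x)\log\frac{1-x}{1-q}\right]^{1/2}$. For $0<q<1$ and $1\le k\le T-2$,*

$$\Phi\big(\sqrt T\,\psi_q(k/T)\big)\le P(\mathrm{Bin}(T,q)\le k)\le\Phi\big(\sqrt T\,\psi_q((k+1)/T)\big).$$

In Lemmas 4–6, if $p<1$, we divide the complement of $[0,1]$ into $\lceil(1-p)N\rceil$ extra cells of equal probability. The quantities $\nu_j$, $\lambda_j$ and $B_{n,j}$ extend to these cells. There are then $N'\le 2N$ cells, each with $p_j\asymp h$. In these lemmas $L=L_n$ is any sequence with $\log N\le L=o(\lambda)$, and

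$$e_n=1+L\sqrt h+L^{3/2}/\sqrt\lambda .$$

**Lemma 4.** *Together with $\nu$ one can construct a standard normal vector $Z\in\mathbb R^{N'}$, and a standard normal variable $\zeta$ independent of $\nu$, with the following property. Put $Y_j=\sqrt{\lambda_j}Z_j+Z_j^2/6$. Outside an event $\mathcal E$ of probability at most $CNe^{-2L}$, we have $|Z|_\infty\le2\sqrt L$, $|Z|^2\le C(N+L)$ and*

$$\max_j\left|\nu_j-\lambda_j+\sqrt n\,p_j\zeta-Y_j\right|\le Ce_n .\tag{4}$$

**Lemma 5.** *Let $0<\varepsilon<1/2$ and $0\le\ell,\ell_0\le3L$. There is a joint law of $(\nu,B_n)$ under which the event*

$$\mathcal F_n=\left\{\sqrt\lambda\,\Delta_n>(1+C\varepsilon)H(\ell,\ell_0)+C_\varepsilon e_n\right\}$$

*satisfies*

$$P(\mathcal F_n)\le CNe^{-2L}+C_\varepsilon\lambda^{-1/2}\left[\min\left(Ne^{-\ell},\sqrt{Ne^{-\ell}}\right)+e^{-\ell_0}\right].\tag{5}$$

*If $L=2\log n$, $\lambda/\log^5n\to\infty$ and $Ne^{-\ell}\log n=o(\lambda)$, then also*

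$$P(\mathcal F_n\mid\nu)\le\varepsilon+R_n(\nu),\qquad R_n\ge0,\quad \mathsf ER_n\le n^{-2}.\tag{6}$$

**Lemma 6.** *Let $0<\varepsilon<1/4$, $\ell\to\infty$, $\ell\le L$ and $\theta=1-\Phi(\sqrt{2\ell})$. There is $M\ge c_\varepsilon N$ such that, with $\mu=M\theta$, every coupling satisfies*

$$P\left(\sqrt\lambda\,\Delta_n>(1-C\varepsilon)H(\ell,0)-Ce_n\right)\ge\max\left\{c\min\left(1,\sqrt{\tfrac\mu\lambda},\tfrac{\mu}{\sqrt\lambda}\right),\,1-2e^{-c\mu/\lambda}\right\}-CNe^{-2L}.$$

*The same holds with $H(0,\ell)$ in place of $H(\ell,0)$ and with $M=1$.*

The last lemma adapts a device from the proof of the Skorokhod–Dudley representation theorem [15].

**Lemma 7.** *Suppose that for each $n$ we are given a joint law of $(\nu,B_n)$ and an event $\mathcal F_n$ determined by this pair. If $P(\mathcal F_n\mid\nu)\to0$ almost surely along the sample, then there is a coupling with these joint laws in which, almost surely, only finitely many $\mathcal F_n$ occur.*

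## 3. Proofs of the Main Results

### Proof of Lemma 1

The function $S=\sum_jd_jE_j$ is continuously differentiable and piecewise quadratic. Its mean on cell $j$ is $d_j$, and its end values are $d_0$ and $d_{N-1}$. Put $m_i=S(x_i)$. On cell $i$,

$$S(x)=d_i+(m_{i+1}-m_i)t+(m_i+m_{i+1}-2d_i)y ,$$

and continuity of $S'$ means that $m_{i-1}+4m_i+m_{i+1}=3(d_{i-1}+d_i)$ for $0<i<N$.

Let $d$ be the $j$th unit vector. On $\mathbb Z$ the recurrence has the solution

$$\bar m_{j+1+k}=\bar m_{j-k}=\tfrac12(3-\sqrt3)\sigma^k,\qquad k\ge0 .$$

Substituting it in the formula for $S$ gives $s(y)\bar a_{j-i}(t)$. Summing geometric series gives $|\bar a(t)|=1$.

The difference $m_i-\bar m_i$ is a combination of $\sigma^i$ and $\sigma^{N-i}$. Its boundary values are $O(|\sigma|^j)$ and $O(|\sigma|^{N-j})$. Therefore

$$|E_j(x)-s(y)\bar a_{j-i}(t)|\le C\left(|\sigma|^{i+j}+|\sigma|^{2N-i-j}\right).$$

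In particular $|E_j(x)|\le C|\sigma|^{|i-j|}$. Together with $\sum_jE_j=1$, this gives $c\le\sigma_N\le C$. The remaining claims follow, using $|d_j|\le\max|S|$ for the lower bound on $\|d\|_n$. ∎

### Proof of Lemma 2

Summing geometric series gives $R(y)=\sum_kb_k(y)^3/|b(y)|^2$. Direct evaluation gives $R(-1/4)<0.968$, $R(0)<0.95$ and $R(-0.19)>0.969$. So the maximum is attained at an interior point $y^*$, and $\kappa>0.969$.

A prime on a sequence will mean that coordinate $0$ is deleted. We have $|b^{*\prime}|^2=(2\sqrt3-3)(y^*)^2/s(y^*)^2$. It follows that

$$|b^{*\prime}|\le0.143,\qquad |b^{*\prime}|_\infty\le0.1,\qquad \kappa\le b_0^*\le1 .$$

Let $\Psi(b)=\sum_kb_k^3-\kappa|b|^2$, and let $g_k=3(b_k^*)^2-2\kappa b_k^*$ be its gradient at $b^*$. Then $g_0\ge0.93$ and $|g'|\le0.33$. Put $\kappa_1=\langle g,b^*\rangle=\kappa|b^*|^2$.

*We first show that $\|g\|\le\kappa_1$.* Since $g$ is even, $\langle g,\bar a(t)\rangle=\langle g,b(y)\rangle$. The function $\Psi(b(y))$ has a local maximum at $y^*$. Hence $s(y)[\kappa_1-\langle g,b(y)\rangle]$ has a double zero at $y^*$. This function is convex, because $s$ is convex and $s(y)b(y)$ is affine. Thus $\langle g,b(y)\rangle\le\kappa_1$ on $[-1/4,1/2]$. Also $\langle g,b(y)\rangle\ge-0.33$, because $b_0(y)>0$.

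A nontrivial translate of $\bar a(t)$ is a unit vector whose coordinate $0$ has modulus at most $0.682$. Its inner product with $g$ therefore has modulus at most

$$0.682\,g_0+0.33\sqrt{1-0.682^2}\le0.682\,b_0^*(3b_0^*-1.938)+0.242\le0.969\,(b_0^*)^2\le\kappa_1 .$$

The middle inequality holds at $b_0^*=0.969$ and at $b_0^*=1$, and so in between by convexity. This proves the claim.

*Next, suppose that $|b|\le1$ and that $|\langle b,\tilde g\rangle|\le\kappa_1$ for all translates $\tilde g$ of $g$. We show that $|\sum b_k^3|\le\kappa|b|^2$.* If not, then after a change of sign and a translation we have $\Psi(b)>0$ and $b_0>\kappa$. Hence $|b'|\le0.248$.

Put $d=b-b^*$ and $\vartheta=-\langle g,d\rangle\ge0$. Then $|d_0|\le0.031$ and

$$\Psi(b)=-\vartheta+\sum_kd_k^2(b_k+2b_k^*-\kappa)\le-\vartheta+2.04\,d_0^2-0.52\,|d'|^2 .$$

If $|d_0|\le|d'|/2$, the right side is nonpositive. Otherwise $\vartheta\ge0.93|d_0|-0.33|d'|\ge0.27|d_0|\ge2.04\,d_0^2$, and it is again nonpositive. This is a contradiction.

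Finally, given $z\ne0$, choose $v^0$ to maximize $\langle z,v^0\rangle$ among $z/|z|$ and the translates of $\pm g/\kappa_1$. Then $\|v^0\|\le1$ and $|v^0|_\infty\le2$. The previous step applies to $b=z/\langle z,v^0\rangle$. So $v=v^0\sum_kz_k^3/\langle z,v^0\rangle$ has the required properties. ∎

### Proof of Lemma 4

Let $Q_{T,q}(\xi)$ be the $\mathrm{Bin}(T,q)$ quantile at level $\Phi(\xi)$. Suppose that $q\in[c,1-c]$, that $T$ is large and that $|\xi|/\sqrt T$ is small. Lemma 3 gives

$$\left|Q_{T,q}(\xi)-T\psi_q^{-1}(\xi/\sqrt T)\right|\le1 .$$

The function $\psi_q^{-1}$ is smooth near $0$, uniformly in $q$, and $\psi_q^{-1}(0)=q$. Differentiating in $T$, we obtain for $T'\ge T$

$$\left|Q_{T',q}(\xi)-Q_{T,q}(\xi)-q(T'-T)\right|\le2+C|\xi|(T'-T)/\sqrt T .\tag{7}$$

Now let $T\to\infty$ in Lemma 3 with $Tq=\mu$ fixed. The function $\operatorname{sgn}(x-1)\sqrt{2(x\log x-x+1)}$ has inverse $1+t+t^2/6+O(t^3)$. Hence, for large $\mu$ and small $|\xi|/\sqrt\mu$, the Poisson$(\mu)$ quantile at level $\Phi(\xi)$ equals

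$$\mu+\sqrt\mu\,\xi+\xi^2/6+O\left(1+|\xi|^3/\sqrt\mu\right).\tag{8}$$

We use the dyadic scheme of [8] to couple $\nu$ with a Poisson vector. Split the list of cells recursively into nearly equal halves. Let $p_A$ be the probability of a node $A$. For a child $A'$ of $A$, the ratio $q=p_{A'}/p_A$ lies in $[c,1-c]$.

Take independent standard normal variables $\zeta$ and $\xi_A$. Let $n'$ be the Poisson$(n)$ quantile at level $\Phi(\zeta)$. Distribute both $n$ and $n'$ down the tree, using $Q_{\cdot,q}(\xi_A)$ for the first child of $A$. Call the resulting counts $\nu_A$ and $\Pi_A$. Then $\nu$ is multinomial and independent of $\zeta$, and the $\Pi_j$ are independent Poisson$(\lambda_j)$ variables. With extra randomization, write $\Pi_j$ as the quantile at level $\Phi(Z_j)$, where the $Z_j$ are independent and standard normal.

Outside an event of probability at most $CNe^{-2L}$, the following hold:

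- all of $|\zeta|$, $|\xi_A|$ and $|Z_j|$ are at most $2\sqrt L$;
- $|Z|^2\le C(N+L)$;
- $\nu_A,\Pi_A\ge np_A/2$ for all $A$.

The last bound uses Chernoff's inequality and $L=o(\lambda)$.

Put $\varrho_A=\Pi_A-\nu_A-p_A(n'-n)$, which vanishes at the root. Since $|n'-n|\le C\sqrt{nL}$, inequality (7) gives, for either child,

$$|\varrho_{A'}|\le\left(q+C\sqrt{L/\lambda}\right)|\varrho_A|+2+CL\sqrt{p_A}.$$

Both $1-q$ and $\sqrt q-q$ are bounded away from zero. Induction therefore gives $|\varrho_A|\le K(1+L\sqrt{p_A})$ for a large constant $K$. At the leaves, apply (8) to $\Pi_j$ and use $n'-n=\sqrt n\,\zeta+O(L)$. This gives (4). ∎

### Proof of Lemma 5

By Lemma 4, the counts differ from a Gaussian vector essentially by $Z_j^2/6$. We remove as much of this term as possible by moving $Z$ along a flow that almost preserves the Gaussian law.

Let $m=\lceil1/\varepsilon\rceil$ and $H=H(\ell,\ell_0)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a vector field $u$ write $\delta u=\sum_j(z_j-\partial_j)u_j$.

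*Step 1: a field in $m$ variables.* Regard $z\in\mathbb R^m$ as a sequence supported on $m$ consecutive indices. There is a smooth map $w$ from $\mathbb R^m\setminus\{0\}$ to bounded sequences, homogeneous of degree two, such that

$$\langle z,w(z)\rangle=\sum_kz_k^3,\qquad\|w(z)\|\le(\kappa+\varepsilon)|z|^2,\qquad|w(z)|_\infty\le3|z|^2 .\tag{9}$$

Indeed, near a point of the unit sphere take $v+(\sum z_k^3-\langle z,v\rangle)z$, where $v$ is given by Lemma 2 for that point. The conditions in (9) are convex in $w$, so a partition of unity joins these maps.

For the $m$ indices concerned, put $q_j=z_j^2-w_j(z)$, so that $\langle q,z\rangle=0$. Define

$$A_{jk}=\left(1-\chi(|z|^2-1)\right)\frac{q_jz_k-q_kz_j}{|z|^2},\qquad U_j=\sum_k(z_k-\partial_k)A_{jk}.$$

The operators $z_k-\partial_k$ commute and $A$ is antisymmetric, so $\delta U=0$. For $|z|^2\ge2$ we have $\sum_kz_kA_{jk}=q_j$, and $A$ is homogeneous of degree one there. Hence $|U-q|\le C_\varepsilon$ everywhere.

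*Step 2: a field in $N'$ variables.* Consider the windows

$$J=\{k,\dots,k+m-1\}\cap\{0,\dots,N-1\},\qquad -m<k<N .$$

Each index $j<N$ lies in exactly $m$ of them. Call $J$ *inner* if it is at distance at least $m$ from both $0$ and $N-1$, and *outer* otherwise. There are at most $4m$ outer windows. Put $\ell_J=\ell$ for inner windows and $\ell_J=\ell_0$ for outer ones. For $j\in J$ define

$$v_j^J=\chi\left(|z_J|^2-2(1+\varepsilon)\ell_J\right)\times\begin{cases}z_j^2-\sqrt{\lambda_j/\lambda_k}\,U_j(z_J),&J\text{ inner},\\ z_j^2,&J\text{ outer},\end{cases}$$

$$u_j^J=\chi\left(|z_J|^2-9mL\right)\frac{z_j^2-v_j^J}{6\sqrt{\lambda_j}} .$$

Set all other coordinates equal to zero. Let $v=m^{-1}\sum_Jv^J$ and $u=m^{-1}\sum_Ju^J$.

Where $|z_J|^2<2(1+\varepsilon)\ell_J$, the field $u^J$ is a constant multiple of $U$ or is zero, so $\delta u^J=0$ there. Everywhere $|\delta u^J|\le C_\varepsilon(1+|z_J|^3)/\sqrt\lambda$. Thus $\delta u^J(Z)$ is centred, and

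$$|\delta u^J|\le C_\varepsilon L^{3/2}/\sqrt\lambda,\qquad \mathsf E|\delta u^J(Z)|^r\le C_\varepsilon\lambda^{-r/2}e^{-\ell_J}\quad(r=1,2).\tag{10}$$

Windows with the same $k$ modulo $m$ are disjoint, so their terms are independent.

We claim that for all $z$,

$$\|v(z)\|_n/6\le(1+C\varepsilon)H+C_\varepsilon .\tag{11}$$

If $v^J\ne0$, then $|z_J|^2\le2(1+\varepsilon)\ell_J+1$. For an inner window, $\lambda_j/\lambda_k\to1$ uniformly. So, apart from its cutoff factor, $v^J$ differs on $J$ from $w(z_J)$ by at most $\varepsilon|z_J|^2+C_\varepsilon$ in each coordinate. In all cases $|v^J|_\infty\le CH+C_\varepsilon$.

Let $x$ lie in cell $i$, and let $\rho$ be the distance from $i$ to $\{k,k+m-1\}$. Then

$$\frac{\left|\sum_ja_j(x)v_j^J\right|}{6\sqrt{f(x)}}\le\left[(1+C\varepsilon)H+C_\varepsilon\right]1_{\{i\in J\}}+(CH+C_\varepsilon)|\sigma|^\rho .$$

To check this, distinguish three cases.

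- If $i\notin J$, use the decay of $a_j$ in Lemma 1.
- If $i\in J$ and $J$ is inner, replace $a_j(x)$ by $\bar a_{j-i}(t)$, extend the sum to all coordinates of $w(z_J)$, and use (9). The two replacements cost at most $C(|\sigma|^m+|\sigma|^\rho)|z_J|^2$.
- If $i\in J$ and $J$ is outer, use $|a_j|\le1$ and $f(x)\ge f_\partial-o(1)$.

Summing over $J$ and dividing by $m$ proves (11).

*Step 3: the change of measure.* Let $T_t$ be the flow of the smooth bounded field $u$. Put

$$I_t(z)=\int_0^t\delta u(T_sz)\,ds,\qquad \Theta_t(z)=\int_0^t|\delta u(T_sz)|\,ds .$$

By Liouville's formula, the density of $T_tZ$ with respect to the standard normal law equals $e^{I_t(z)}$ at the point $T_tz$ (compare Cruzeiro [16]). Hence, for $\varphi\ge0$,

$$\mathsf E\left[\varphi(T_tZ);\ \Theta_t(Z)<1\right]\le3\,\mathsf E\varphi(Z).\tag{12}$$

Let $Z'$ be a standard normal vector maximally coupled with $T_1Z$, using fresh randomness. Given $(\nu,Z,\zeta)$, the probability that $Z'\ne T_1Z$ is $(1-e^{-I_1(Z)})_+$. For any $\beta\ge0$, this is at most

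$$\min(1,\Theta_1)=\int_0^1|\delta u(T_tZ)|1_{\{\Theta_t<1\}}\,dt\le\beta+R^\beta ,$$

where $R^\beta$ is the part of the integral on which $|\delta u(T_tZ)|>\beta$. By (12),

$$\mathsf ER^\beta\le3\,\mathsf E\left[|\delta u(Z)|;\ |\delta u(Z)|>\beta\right].\tag{13}$$

*Step 4: the error.* Put $Y_j'=\sqrt{\lambda_j}Z_j'$. Choose $B_n$ with $\sqrt nB_{n,j}=Y_j'-p_j\sum_kY_k'$, which is the correct law for its increments. We work outside $\mathcal E$ and on the event $\{Z'=T_1Z\}$.

Since $|u|_\infty\le C_\varepsilon L/\sqrt\lambda=o(\sqrt L)$, we have $|T_tZ|_\infty\le3\sqrt L$ for $0\le t\le 1$. So the cutoffs at $9mL$ are inactive, and $|(T_tZ)_j^2-Z_j^2|\le C_\varepsilon e_n$. Therefore

$$Y_j-Y_j'=\frac16\int_0^1v_j(T_tZ)\,dt+O_\varepsilon(e_n),\qquad j<N .$$

On the extra cells, $Y_j-Y_j'=Z_j^2/6$. Since $\sum_j|v_j(z)|\le C_\varepsilon(N+|z|^2)$, it follows that $|\sum_k(Y_k-Y_k')|\le C_\varepsilon Ne_n$.

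Summing (4) over $j$ gives $\sqrt n\,\zeta=\sum_kY_k+O(Ne_n)$. Consequently

$$\nu_j-\Gamma_j=Y_j-Y_j'+O_\varepsilon(e_n).$$

With (11), this proves that $\mathcal F_n\subset\mathcal E\cup\{Z'\ne T_1Z\}$.

To obtain (5), take $\beta=0$ in (13) and use (10). The sum over inner windows is bounded both by the triangle inequality and by its standard deviation.

To obtain (6), take $\beta=\varepsilon$. In each residue class modulo $m$, both the total variance and the uniform bound in (10) are $o(1/\log n)$. Bernstein's inequality gives $P(|\delta u(Z)|>\varepsilon)\le n^{-4}$. Also $|\delta u|\le C_\varepsilon n$ and $P(\mathcal E)\le Cn^{-3}$. So $R_n=\mathsf E[R^\varepsilon+1_{\mathcal E}\mid\nu]$ satisfies (6). ∎

### Proof of Lemma 6

Take any coupling. Generate $(Z,\zeta)$ of Lemma 4 from its conditional law given $\nu$, conditionally independently of $B_n$. Then $\zeta$ is independent of $B_n$. Hence the variables $Y_j'=\sqrt n(B_{n,j}+p_j\zeta)$ are independent and $N(0,\lambda_j)$. Outside $\mathcal E$, (4) gives

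$$\|Y-Y'\|_n\le\sqrt\lambda\,\Delta_n+Ce_n .\tag{14}$$

Truncate $b^*$ to a finitely supported sequence $b$ such that

$$\sum_k|b_k-b_k^*|\le\varepsilon,\qquad \beta:=\sum_kb_k^3/|b|^2\ge\kappa-\varepsilon .$$

Choose $M\ge c_\varepsilon N$ translates of $b$ with disjoint supports, inside a closed subinterval of $(0,1)$ on which $f\le(1+\varepsilon)f_*$. The sequence $b^*$ is an average of two sequences $\bar a(\pm t)$. So Lemma 1 gives, for each of these translates,

$$|\langle b,d\rangle|\le(1+C\varepsilon)\sqrt{f_*}\,\|d\|_n .\tag{15}$$

For the endpoint assertion, take instead $M=1$ and let $b$ be the unit vector of the end cell where $f$ is smaller. Then $\beta=1$ and $|\langle b,d\rangle|\le\sqrt{f_\partial}\,\|d\|_n$. The rest of the argument is the same in both cases.

Fix one translate and put $u=\sqrt{2\ell}$, $\varsigma^2=\sum_jb_j^2\lambda_j$ and $\rho=(1-3\varepsilon)\beta u^2/6$. Clearly $P(\langle b,Y'\rangle>\varsigma u)=\theta$.

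On the support of $b$ write $Z=W\mathbf e+Z^\perp$, where $\mathbf e_j=b_j\sqrt{\lambda_j}/\varsigma$. Here $W$ is standard normal and independent of $Z^\perp$. Since $\sum_jb_j\mathbf e_j^2\to\beta$ uniformly over the translates,

$$\langle b,Y\rangle\ge\varsigma W+\tfrac16\left[(1-\varepsilon)\beta W^2-C_\varepsilon|Z^\perp|^2\right].$$

Let $V=(\varepsilon\beta u^2-C_\varepsilon|Z^\perp|^2)/(6\varsigma)$. Then $V\le o(u)$, because $u^2=o(\lambda)$. If $W>u-V$, then $W^2\ge(1-\varepsilon)u^2$, and hence $\langle b,Y\rangle>\varsigma u+\rho$. The function $1-\Phi$ is convex on $[0,\infty)$, so

$$P\left(\langle b,Y\rangle>\varsigma u+\rho\right)\ge\theta+\Phi'(u)\,\mathsf EV\ge\theta':=\theta\left(1+\lambda^{-1/2}\right).$$

The last step uses $\Phi'(u)\ge u\theta$, $\mathsf EV\ge c_\varepsilon u^2/\sqrt\lambda$ and $u\to\infty$.

Let $S$ count the translates with $\langle b,Y\rangle>\varsigma u+\rho$, and let $S'$ count those with $\langle b,Y'\rangle>\varsigma u$. If $\langle b,Y-Y'\rangle\le\rho$ for all translates, then $S\le S'$. So, for every $k$, the probability that $\langle b,Y-Y'\rangle>\rho$ for some translate is at least

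$$P(\mathrm{Bin}(M,\theta')>k)-P(\mathrm{Bin}(M,\theta)>k)=M\int_\theta^{\theta'}P(\mathrm{Bin}(M-1,t)=k)\,dt .$$

For $k=\lfloor M(\theta+\theta')/2\rfloor$, Chernoff's inequality bounds the left side below by $1-2e^{-c\mu/\lambda}$.

By Chebyshev's inequality, the sum of the right side over $|k-\mu|\le1+\mu/\sqrt\lambda+\sqrt{8\mu}$ is at least $3\mu/(4\sqrt\lambda)$. So one of its terms is at least $c\min(1,\sqrt{\mu/\lambda},\mu/\sqrt\lambda)$. Now apply (14) and (15). ∎

### Proof of Lemma 7

Take a single uniform variable $U$ on $(0,1)$, independent of the sample. If $U\le P(\mathcal F_n\mid\nu)$, draw $B_n$ from its conditional law given $\nu$ and $\mathcal F_n$. Otherwise draw it from its conditional law given $\nu$ and the complement of $\mathcal F_n$. Each pair has the prescribed law. Since $U>0$, the first case occurs only finitely often. ∎

### Proof of Theorem 1

Rounding the partial sums of $\Gamma$ gives $k\in\mathcal K$ with $|k-\Gamma|_\infty\le1$. Hence $\sqrt\lambda D_n\le C$.

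For fixed $r$, the vector $(\Gamma_0,\dots,\Gamma_{r-1})$ is normal with covariance $\lambda(f(0)I+o(1))$. It is therefore asymptotically uniform modulo $\mathbb Z^r$. The probability that all its coordinates are within $1/4$ of integers tends to $2^{-r}$. As $r$ is arbitrary, Lemma 1 gives $P(\sqrt\lambda D_n\ge c)\to1$.

**(a)** If $p<1$, add a single cell of probability $1-p$. In both cases, $\nu$ and $\Gamma$ now lie in the hyperplane where the coordinates sum to $n$. Let $\varphi$ be the density of $\Gamma$ with respect to Lebesgue measure on all coordinates but the last. It is proportional to $\exp(-\sum_j(k_j-\lambda_j)^2/(2\lambda_j))$.

Let $\hat\Gamma$ be chosen uniformly among the lattice points nearest to $\Gamma$ in the norm $\|\cdot\|_n$. Then

$$P(\hat\Gamma=k)=\int\varphi(k+v)\,w(v)\,dv ,$$

where $w(v)$ is the probability that the point $v$ is rounded to $0$ by the same rule in the lattice translated to the origin. The function $w$ is even, and it integrates to $1$ because its lattice translates sum to $1$.

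On the support of $w$ we have $|v_j|\le C$ for $j<N$, and $|v_j|\le CN$ for the added cell. So $\sum_jv_j^2/\lambda_j\le CN/\lambda$ there. Averaging over $v$ and $-v$ gives

$$P(\hat\Gamma=k)\ge\varphi(k)e^{-CN/\lambda}.$$

Put $z_j=(k_j-\lambda_j)/\sqrt{\lambda_j}$, and note that $\lambda\ge\sqrt n$. When $|z|_\infty\le\log n$, Stirling's formula gives, as in [12,13],

$$\log\frac{P(\nu=k)}{\varphi(k)}\le T(k):=\sum_j\left[\frac{z_j^3-3z_j}{6\sqrt{\lambda_j}}+C\,\frac{1+z_j^4}{\lambda_j}\right].$$

Couple $\nu$ and $\hat\Gamma$ maximally, and then generate $B_n$ given $\hat\Gamma$. If $\nu=\hat\Gamma$, then $\Delta_n=D_n$. Hence, when $|z|_\infty\le\log n$,

$$P(\Delta_n\ne D_n\mid\nu)\le|T(\nu)|+CN/\lambda .$$

Suppose for the moment that the $k_j$ are independent Poisson$(\lambda_j)$ variables. The event $|z|_\infty>\log n$ then has probability smaller than any power of $n$. The summands of $T$, set to zero when $|z_j|>\log n$, have mean and variance $O(1/\lambda)$ and are bounded by $C\log^3n/\sqrt\lambda$. Since $N/\lambda=o(1/\log n)$, Bernstein's inequality gives, for each $\varepsilon>0$,

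$$P\left(|T|>\varepsilon\ \text{ or }\ |z|_\infty>\log n\right)\le n^{-3}.$$

Conditioning on $\sum k_j=n$ gives the multinomial law and multiplies this bound by at most $C\sqrt n$. By the Borel–Cantelli lemma, $P(\Delta_n\ne D_n\mid\nu)\to0$ almost surely. Lemma 7 completes the proof of (a).

**(b)** Apply Lemma 5 with $L=2\log n$, $\ell=(1+\varepsilon)\ell_n$ and $\ell_0=0$. Then $e_n=O(1)$ and

$$Ne^{-\ell}\log n/\lambda\le e^{-\varepsilon\ell_n}\to0 ,$$

so (6) holds for each fixed $\varepsilon$ and all large $n$. Let $\varepsilon=\varepsilon_n\to0$ so slowly that (6) remains valid and $C_{\varepsilon_n}=o(\ell_n)$. Since $\sum\mathsf ER_n<\infty$, we have $P(\mathcal F_n\mid\nu)\to0$ almost surely. Lemma 7 gives (2).

**(c)** Apply Lemma 6 with $L=2\log n$ and $\ell=(1-\varepsilon)\log(1/(nh^2))$. Then

$$\mu/\lambda\ge c_\varepsilon(nh^2)^{-\varepsilon/2}\ge\log^2n .$$

The probabilities that $\sqrt\lambda\,\Delta_n\le(1-C\varepsilon)H(\ell,0)-Ce_n$ are therefore summable. Here $e_n=O(1)$ and $\ell_n\sim\log(1/(nh^2))$. The Borel–Cantelli lemma, followed by $\varepsilon\to0$, gives (3). ∎

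### Proof of Theorem 2

Take $L=\log(N/\alpha)$. Then $Ne^{-2L}=o(\alpha)$ and $L-\log\lambda\le\Lambda\le L$. Hence

$$L^{3/2}/\sqrt\lambda\le2\Lambda_+\sqrt{L/\lambda}+(2\log\lambda)^{3/2}/\sqrt\lambda ,$$

so $e_n=O(1)+o(\Lambda_+)$. Put $\Lambda_0=\Lambda-\log N$.

For the upper bounds, apply (5) with $\ell=\Lambda_++K$ and $\ell_0=(\Lambda_0)_++K$. Since $Ne^{-\Lambda}=\max(\tau,\tau^2)$,

$$\min\left(Ne^{-\ell},\sqrt{Ne^{-\ell}}\right)\le e^{-K/2}\tau,\qquad e^{-\ell_0}\le e^{-K}\tau .$$

So $P(\mathcal F_n)\le\alpha$ if $K=K(\varepsilon)$ is large. This gives

$$\sqrt\lambda\,r_n(\alpha)\le(1+C\varepsilon)H\left(\Lambda_+,(\Lambda_0)_+\right)+C_\varepsilon e_n ,$$

and both upper bounds follow.

For the lower bounds, first let $\Lambda\to\infty$. Apply Lemma 6 with $\ell=(1-\varepsilon)\Lambda$. Then $\mu\ge c_\varepsilon e^{\varepsilon\Lambda/2}\max(\tau,\tau^2)$. So both $\mu/\sqrt\lambda$ and $\sqrt{\mu/\lambda}$, divided by $\alpha$, tend to infinity.

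Along a subsequence on which $\alpha\to0$, the first expression in the maximum of Lemma 6 eventually exceeds $2\alpha$. Along a subsequence on which $\alpha$ has a limit in $(0,1)$, the second expression tends to $1$. In both cases the probability in Lemma 6 exceeds $\alpha$. Hence $\sqrt\lambda\,r_n(\alpha)\ge(1-o(1))H(\Lambda,0)$.

Along subsequences with $\Lambda_0\to\infty$, the endpoint assertion with $\ell=(1-\varepsilon)\Lambda_0$ gives in the same way

$$\sqrt\lambda\,r_n(\alpha)\ge(1-o(1))H(0,\Lambda_0)-o(\Lambda).$$

Where $\Lambda_0$ is bounded above, it does not affect the asymptotics. This proves the asymptotic formula.

Finally, along subsequences with $\Lambda$ bounded above, the lower bound on $D_n$ in Theorem 1 gives $\sqrt\lambda\,r_n(\alpha)\ge c$. ∎

### Proof of Theorem 3

Start with any coupling of the sample and $(B_n)$. For $j<N$ put $g_j=B_{n,j}/\sqrt{p_j}$ and $\mathbf e_j=\sqrt{p_j/p}$. The vector $g$ has covariance $I-p\,\mathbf e\mathbf e^{\top}$. So $\zeta_n=\langle g,\mathbf e\rangle$ is $N(0,1-p)$ and is independent of $g-\zeta_n\mathbf e$.

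We construct standard normal variables $\zeta_n'$ with $\sup_n|\zeta_n'-\zeta_n|<\infty$ almost surely. If $p=1$, use one independent normal variable for all $n$. If $p<1$, couple $\zeta_n$ maximally with a standard normal variable, using the same independent replacement value $W$ for all $n$. Replacement occurs only in the bounded interval where the $N(0,1-p)$ density exceeds the $N(0,1)$ density. So $|\zeta_n'-\zeta_n|\le C+|W|$.

The vector $Z=g+(\zeta_n'-\zeta_n)\mathbf e$ is standard normal. Choose $\omega_n$ with increments $\sqrt hZ_j$. For $x$ in cell $i$, the Lipschitz condition gives $|\sqrt{p_j/(hf(x))}-1|\le Ch(1+|i-j|)$. By Lemma 1,

$$\max|\eta_n-G_n|\le Ch|g|_\infty+C\sqrt h\,|\zeta_n'-\zeta_n| .\tag{16}$$

By the Borel–Cantelli lemma, $|g|_\infty=O(\sqrt{\log n})$ almost surely. Thus $\Delta_n^0\le\Delta_n+O(\sqrt h)$ almost surely, and the upper bounds follow from Theorem 1(a) and (b).

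Conversely, given $\omega_n$ with increments $\sqrt hZ_j$, put $g=Z-(1-\sqrt{1-p})\langle Z,\mathbf e\rangle\mathbf e$ and choose $B_n$ accordingly. The same estimate as in (16) gives $\Delta_n\le\Delta_n^0+O(\sqrt{h\log n})$ almost surely. Under the conditions of Theorem 1(c) we have $nh^2\log n\to0$, so (3) carries over to $\Delta_n^0$.

For the remaining claim, consider the functional $\mathcal T(\varphi)=h^{-1/2}\int_0^1\varphi\,\sigma_N\sqrt f\,dx$. It satisfies $|\mathcal T(\varphi)|\le Ch^{-1/2}\max|\varphi|$. Since $\int_0^1E_j=h$,

$$\mathcal T(\xi_n^*)=n^{-1/2}\sum_{j<N}(\nu_j-\lambda_j)\Rightarrow N(0,p(1-p)).$$

On the other hand, $\mathcal T(\eta_n)$ is centred normal with variance $h^{-1}\sum_j(\int_0^1E_j\sqrt f)^2\to p$. The two limit laws differ, so $\Delta_n^0/\sqrt h$ cannot tend to zero in probability. ∎
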